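\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}

\title{Parameter Privacy over Long Horizons:\\ A Rate--Distortion Solution of the Data-Sharing Belief MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data provider in a feedback loop releases a distorted version of its state and wishes to hide a fixed parameter of its dynamics. Its optimal policy is known to solve a belief Markov decision process (MDP). This paper solves that problem in the long-horizon limit. For nonlinear systems that forget their initial condition, and for an arbitrary prior, the trade-off between total leakage and cost per step converges to a rate--distortion function. To approach it, the provider draws a decoy once and imitates it forever. The leakage then stays bounded over the infinite data stream, even if the recipient probes the provider maliciously. Over $T$ steps, the belief MDP improves on the limiting value by at most $O(\log^3T)$ in total, with constants independent of all dimensions, and this order is attained. For linear-Gaussian loops with quadratic cost, Gaussian decoys are asymptotically optimal among all policies. For first-order plants without feedback, the limit is Shannon's rate--distortion function of the impulse response.
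\end{abstract}

\section{Introduction}

A vehicle that reports its speed, or a building that reports its air quality, also discloses the parameters that generate those signals. The parameters stay fixed while the reports accumulate. A mechanism that hides them for a minute may therefore fail over a day, and independent additive noise typically averages out. A provider needs to know what it costs to keep a parameter private for as long as it operates, and which mechanism achieves that cost.

Two lines of work address parameter privacy. The first constructs particular mechanisms. Bassi, Skoglund and Piantanida \cite{bassi} give risk bounds and a scheme for memoryless sources. Ziemann and Sandberg \cite{ziemann} use Fisher information in linear systems. Nekouei, Sandberg, Skoglund and Johansson \cite{nekouei} draw a pseudo-parameter once and transform the data so that they follow the corresponding model, which bounds the leakage uniformly in time. The second line optimizes over all causal policies by dynamic programming on the adversary's belief \cite{erdemir,weng}. Yu, Zhou and Yang \cite{yu25,yu26} bring in continuous states and an environment that reacts to the shared data. They prove that a particle approximation is consistent at a fixed horizon, and they learn a policy by reinforcement learning.

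Neither line identifies the fundamental limit. The filter of \cite{nekouei} is optimized within a fixed architecture and has no feedback. The belief MDP of \cite{yu26} is exact, but its state is a probability measure and it must be solved anew for each horizon. It leaves open whether the provider gains much by steering the adversary's belief.

\emph{Statement of Contribution}. We obtain three results for the model of \cite{yu26}. First, the optimal value converges to a static rate--distortion problem, and one disclosure at the start is asymptotically optimal (Theorem~\ref{th:main}). The resulting policy does not depend on the horizon, and the entire stream is locally differentially private against every environment. Second, the largest possible total gain from steering the belief over $T$ steps has exact order $\log^3T$ (Theorems~\ref{th:main} and~\ref{th:tight}). Third, we identify the optimal mechanisms for linear-Gaussian loops, with a closed form for first-order plants (Theorems~\ref{th:lq} and~\ref{th:first}). The closed form shows that model randomization \cite{nekouei} can be strictly suboptimal.

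The principle of revealing once and then playing without revealing is due to Aumann and Maschler \cite{am}. Renault \cite{renault} extended it to finite games driven by an uncontrolled Markov chain; see also \cite{gr}. Those results give neither the closed-loop construction nor the rate proved here. The dyadic argument behind our rate is in the spirit of Peligrad and Utev \cite{pu}. Without external inputs, the best decoy is a long-horizon version of a causal barycenter in the sense of \cite{akp}. Related Gaussian transport problems are solved in \cite{zorzi} without causality and in \cite{gw} with causality in both directions.

\section{Problem Statement}

All spaces are standard Borel, all maps and kernels are measurable, and $\log$ is the natural logarithm. The secret $\Theta\in\mathcal S_\Theta$ has an arbitrary prior $p$. The provider has state $X_t$ and receives an external input $W_t$, with $W_1$ independent of $(\Theta,X_1)$. A policy $\pi$ generates the release $Y_t$ from $\Theta$, $X_{1:t}$, $W_{1:t}$ and private randomness. Then, conditionally independently given the past,
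\begin{equation}
X_{t+1}\sim P_\Theta(\cdot\mid X_t,W_t),\qquad W_{t+1}\sim K(\cdot\mid W_t,Y_t).
\end{equation}
The adversary knows the model and the policy. It observes the history $H_t=(W_{1:t},Y_{1:t-1})$.

Write $c_t=c(\Theta,X_t,W_t,Y_t)$ for the stage cost. For a privacy weight $\rho>0$, the optimal value is
\begin{equation}\label{eq:value}
v_T=\inf_\pi\Big\{\rho\, I^\pi(\Theta;Y_{1:T},W_{1:T})+\frac1T\sum_{t=1}^T\E^\pi c_t\Big\}.
\end{equation}
Take $c$ to be the expected system cost plus a multiple of the distortion. Then $Tv_T$ is, up to an additive constant, the value of the Lagrangian problem of \cite{yu26} with privacy weight $\rho T$ and costs averaged over the prior. Time sharing makes the trade-off between total leakage and cost per step convex, so varying $\rho$ describes all of it.

Section~\ref{sec:rd} uses the following stability condition.

\begin{assumption}[Forgetting]\label{as:forget}
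The cost takes values in $[0,1]$. There are $\gamma\in[0,1)$ and a function $\delta(x,w,\tilde x,\tilde w)\in[0,1]$ such that, for all arguments:
\begin{enumerate}
\item[(i)] $|c(\theta,x,w,y)-c(\theta,\tilde x,\tilde w,y)|\le\delta(x,w,\tilde x,\tilde w)$.
\item[(ii)] There are a coupling $\Gamma^X_\theta(\cdot\mid x,w,\tilde x,\tilde w)$ of $P_\theta(\cdot\mid x,w)$ and $P_\theta(\cdot\mid\tilde x,\tilde w)$, and a coupling $\Gamma^W(\cdot\mid w,\tilde w,y)$ of $K(\cdot\mid w,y)$ and $K(\cdot\mid\tilde w,y)$, under whose product
\[
\E\,\delta(X',W',\tilde X',\tilde W')\le\gamma\,\delta(x,w,\tilde x,\tilde w).
\]
\end{enumerate}
\end{assumption}

In words, two copies of the system that receive the same releases approach each other. If both kernels satisfy a Doeblin condition, the assumption holds for every cost in $[0,1]$, with $\delta$ the discrete metric. It also holds on bounded state spaces when each subsystem contracts in its own state and the plant is Lipschitz in $w$. In that case $\delta$ is a weighted sum of distances, and the cost can be any suitably rescaled bounded Lipschitz function. We put
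\[
\kappa=\frac1{1-\gamma},\qquad B=1+\frac{2\kappa}{\rho}.
\]

\section{Rate--Distortion Formulation}\label{sec:rd}

In this section we define a static problem, show that it is the limit of \eqref{eq:value}, and determine the rate of convergence.

\subsection{Decoys and the static problem}

An \emph{arbitrary environment} is any rule that generates $W_t$ from $(W_{1:t-1},Y_{1:t-1})$ and its own randomness. It may differ from $K$, and it may be designed to expose $\Theta$.

\begin{definition}[Decoy]
A decoy is an infinite-horizon policy $\sigma$ such that, in each arbitrary environment, the law of $(W_t,Y_t)_{t\ge1}$ given $\Theta=\theta$ is the same for all $\theta$. Its cost for parameter $\theta$, in the nominal environment $K$, is
\[
\Delta(\theta,\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E^\sigma_\theta c_t .
\]
\end{definition}

A decoy may use both the parameter and the state, and it can track the state closely. Only its observable behavior must be free of $\theta$. The static problem is
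\begin{equation}\label{eq:rd}
v^*=\inf_Z\big\{\rho\,I(\Theta;Z)+\E\,\Delta(\Theta,Z)\big\},
\end{equation}
where $Z$ is a random decoy that takes finitely many values. This is the Lagrangian form of a rate--distortion problem whose reproduction alphabet is the set of decoys.

Use $I(\Theta;Z)=\min_\mu\E\,\KL(P_{Z\mid\Theta}\|\mu)$ and minimize over $P_{Z\mid\Theta}$ first. This gives the familiar expression
\begin{equation}\label{eq:gibbsvalue}
v^*=\inf_\mu\;-\rho\int\log\Big(\sum_\sigma\mu(\sigma)e^{-\Delta(\theta,\sigma)/\rho}\Big)\,p(d\theta),
\end{equation}
where $\mu$ ranges over finitely supported distributions on decoys. For a given $\mu$, the minimizing selection rule is
\begin{equation}\label{eq:gibbs}
\Pr(Z=\sigma\mid\Theta=\theta)\propto\mu(\sigma)\,e^{-\Delta(\theta,\sigma)/\rho}.
\end{equation}
We also need the classical dual condition of rate--distortion theory \cite{csiszar}. Appendix~\ref{app:dual} proves it in the present generality.

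\begin{lemma}[Dual Certificate]\label{le:dual}
There is $\psi:\mathcal S_\Theta\to[e^{-1/\rho},1]$ such that $v^*=-\rho\int\log\psi\,dp$ and $\int e^{-\Delta(\cdot,\sigma)/\rho}\psi^{-1}dp\le1$ for every decoy $\sigma$.
\end{lemma}

\subsection{Turning part of a policy into a decoy}

Fix a policy. Let $\pi_t(\cdot\mid\theta,x,h)$ be the conditional law of $Y_t$ given $(\Theta,X_t,H_t)$, and let $q_t(\cdot\mid h)$ be its conditional law given $H_t$ alone. The kernels $q_t$ and $K$ generate the law $\Q$ of the public history. Starting from the law $b_1$ of $X_1$ given $\theta$, define kernels for \emph{all} arguments by
\begin{align}
b_t(dx\mid\theta,h_t)\,\pi_t(dy\mid\theta,x,h_t)&=Q_t(dy\mid\theta,h_t)\,b_t^+(dx\mid\theta,h_t,y),\label{eq:filter1}\\
b_{t+1}(\cdot\mid\theta,h_{t+1})&=\int P_\theta(\cdot\mid x,w_t)\,b_t^+(dx\mid\theta,h_t,y_t).\label{eq:filter2}
\end{align}
By induction, $b_t$ and $Q_t$ are the conditional laws of $X_t$ and $Y_t$ given $(\Theta,H_t)$. Define the conditional cost and the mismatch, both in $[0,1]$, by
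\begin{align*}
k_t(\theta,h_t)&=\iint c(\theta,x,w_t,y)\,\pi_t(dy\mid\theta,x,h_t)\,b_t(dx\mid\theta,h_t),\\
m_t(\theta,h_t)&=\|Q_t(\cdot\mid\theta,h_t)-q_t(\cdot\mid h_t)\|_{\mathrm{TV}}.
\end{align*}

\begin{lemma}[Replay of a Window]\label{le:replay}
Let Assumption~\ref{as:forget} hold. Fix a window $J=\{s,\dots,s+n-1\}$ and a history $h_s$. Let $\bar k(\theta)$ and $\bar m(\theta)$ be the averages over $t\in J$ of $\E_\Q[k_t(\theta,H_t)\mid h_s]$ and $\E_\Q[m_t(\theta,H_t)\mid h_s]$. Then there is a decoy $\sigma$ such that, for all $\theta$ and all $\tau\ge1$,
\[
\E^\sigma_\theta c_\tau\le\bar k(\theta)+\kappa\,\bar m(\theta)+\frac\kappa n+\gamma^{\tau-1}.
\]
\end{lemma}

The decoy repeats the window on a virtual copy of the loop and forces each release to have law $q_t$. The provider cannot reset the real environment, so it couples the virtual copy to the real one. See Appendix~\ref{app:replay} for proof.

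\subsection{Optimality of a single disclosure}

\begin{theorem}[Long-Horizon Solution]\label{th:main}
Under Assumption~\ref{as:forget}, for every prior and every $T\ge1$,
\begin{equation}\label{eq:main}
-92\,\rho B^3\log_2^3(2T)\;\le\;T(v_T-v^*)\;\le\;\kappa .
\end{equation}
Moreover, for every $\varepsilon>0$ there is a policy that draws one of finitely many decoys, indexed by $Z$, follows it forever, and has the following properties.
\begin{enumerate}
\item[(i)] In the nominal environment, $\rho I(\Theta;Z)+\E c_t\le v^*+\varepsilon+\gamma^{t-1}$ for all $t$.
\item[(ii)] In an arbitrary environment, $I(\Theta;Y_{1:\infty},W_{1:\infty})\le I(\Theta;Z)$. For all $\theta,\theta'$ and every event $F$ determined by the public stream,
\[
\Pr(F\mid\theta)\le e^{2/\rho}\Pr(F\mid\theta').
\]
\end{enumerate}
\end{theorem}

The constants do not involve the prior or the dimension of any space. Part (ii) shows that robustness to probing costs nothing in the limit, and that an error in the model $K$ affects only the cost. Its second statement holds because \eqref{eq:gibbs} is an exponential mechanism \cite{mt}, a link known in static rate--distortion problems \cite{mir}.

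\medskip\noindent\textbf{Proof sketch for Theorem~\ref{th:main}.}
The main task is the lower bound in \eqref{eq:main}. By Lemmas~\ref{le:dual} and~\ref{le:replay}, no window can gain more than a constant over $v^*$ when it is evaluated at the belief held at its start. A policy can gain more only by moving the belief inside a window. We merge windows in pairs and bound the effect of that movement at each of about $\log T$ scales. In an epoch of length $N$ that leaks $i$ nats, the gain is at most $\rho Ni/2+O(1+\sqrt{Ni}\log N)$. If the epoch starts at time $N$ or later, those nats are charged in full although they were unavailable for $N$ steps, which loses $\rho Ni$. The net gain is $O(\log^2T)$, and there are $O(\log T)$ epochs. Appendix~\ref{app:main} gives the full proof.

\medskip
None of the three logarithms can be removed (see Appendix~\ref{app:tight} for proof).

\begin{theorem}[Tightness of the Rate]\label{th:tight}
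There is an absolute constant $C_0>0$ with the following property. For every sufficiently large $T$, some system satisfies Assumption~\ref{as:forget} with $\gamma=0$ and has $T(v_T-v^*)\le-C_0\log^3T$ at $\rho=1/4$.
\end{theorem}

\begin{remark}[Finitely many parameters]\label{re:finite}
Let $u(\beta)=\inf_\sigma\sum_\theta\beta(\theta)\Delta(\theta,\sigma)$ be the cost of the best decoy under belief $\beta$. Conditioning on $Z$ in \eqref{eq:rd} gives
\[
v^*=\rho\,\mathrm{Ent}(p)+\operatorname{vex}(u-\rho\,\mathrm{Ent})(p),
\]
where $\mathrm{Ent}$ is Shannon entropy and $\operatorname{vex}$ is the convex envelope. Thus perfectly private problems determine the entire trade-off.
\end{remark}

\section{Optimal Decoys for Linear-Gaussian Systems}

We now identify the decoys explicitly. Consider
\begin{align}
X_{t+1}&=A_\theta X_t+B_\theta W_t+\Sigma_\theta\xi_{t+1},\label{eq:lin1}\\
W_{t+1}&=A_wW_t+B_wY_t+\Sigma_w\nu_{t+1},\label{eq:lin2}
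\end{align}
where all signals vanish for $t\le0$ and $(\xi_t,\nu_t)_{t\ge1}$ is standard Gaussian white noise independent of $\Theta$. The cost is $c_t=\|e_t\|^2$, where $e_t=C_\theta(X_t,W_t,Y_t)$ is linear. This cost is unbounded, so we replace Assumption~\ref{as:forget} by the following.

\begin{assumption}[Linear regularity]\label{as:lin}
The set $\mathcal S_\Theta$ is a compact metric space and the matrices are continuous in $\theta$. The matrices $A_\theta,A_w$ are Schur stable, and $\Sigma_\theta,\Sigma_w$ have full column rank. There is a constant $C$ such that $\sum_{t\le T}\E\|Y_t\|^2\le C(T+\sum_{t\le T}\E c_t)$ for all policies and all $T$.
\end{assumption}

The last condition holds if $c$ dominates a positive multiple of $\|x-y\|^2$ and truthful sharing gives a stable loop for every $\theta$.

\subsection{Optimality of Gaussian decoys}

Let $\mathcal H^2$ denote the real, causal, square-summable impulse responses, with $\langle U,V\rangle=\sum_k\tr U_kV_k^\top$. We identify $U$ with $\sum_kU_kz^k$ on the unit circle $\mathbb T$, and we identify functions on $\mathbb T$ with measures through normalized arc length. Solving \eqref{eq:lin1}--\eqref{eq:lin2} gives
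\[
e=M_\theta Y+L_\theta\xi+N_\theta\nu ,
\]
with causal filters whose impulse responses decay exponentially, uniformly in $\theta$. The provider can compute $\xi$, and anyone can compute $\nu$ from the public history.

A \emph{Gaussian decoy} is specified by $R\in\mathcal H^2$ and by the spectral measure $S$ of a real stationary process. The provider chooses $U\in\mathcal H^2$ with $UU^*\preceq S$, depending on $\theta$, and releases
\begin{equation}\label{eq:gdecoy}
Y=R\nu+U\xi+\zeta .
\end{equation}
Here $\zeta$ is independent stationary Gaussian noise with spectral measure $S-UU^*$, and the values of $\xi,\nu$ before time $1$ in \eqref{eq:gdecoy} are simulated. The process $U\xi+\zeta$ is centered Gaussian with spectral measure $S$ for every $\theta$. The public stream is a fixed function of this process and of independent randomness, in any environment. Hence \eqref{eq:gdecoy} is a decoy. Its cost, optimized over $U$, is
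\begin{equation}\label{eq:DG}
\Delta_G(\theta;R,S)=\|M_\theta R+N_\theta\|^2+\|L_\theta\|^2+\int\tr(M_\theta\,dS\,M_\theta^*)+2\inf_{\substack{U\in\mathcal H^2\\ UU^*\preceq S}}\langle M_\theta U,L_\theta\rangle .
\end{equation}
No nonlinear or time-varying policy does better in the limit (see Appendix~\ref{app:lq} for proof).

\begin{theorem}[Linear-Gaussian Solution]\label{th:lq}
Under Assumption~\ref{as:lin}, for every prior,
\begin{equation}\label{eq:lq}
\lim_{T\to\infty}v_T=\inf_Z\big\{\rho\,I(\Theta;Z)+\E\,\Delta_G(\Theta;Z)\big\},
\end{equation}
where $Z$ ranges over random pairs $(R,S)$ that take finitely many values.
\end{theorem}

\begin{remark}[Computation]
Let $\mathcal S_\Theta$ be finite. As in Remark~\ref{re:finite}, it suffices to minimize $\sum_\theta\beta(\theta)\Delta_G(\theta;R,S)$ for each $\beta$. With $\Phi=S+RR^*$, the objective is affine in $(\Phi,R,(U_\theta)_\theta)$ and the constraints are
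\[
\begin{pmatrix}\Phi&R&U_\theta\\ R^*&I&0\\ U_\theta^*&0&I\end{pmatrix}\succeq0,\qquad\theta\in\mathcal S_\Theta .
\]
Convolution with the Fej\'er kernel multiplies the $k$th Fourier coefficient by $(1-|k|/n)_+$. It preserves causality and the constraints, and it changes the objective by $O((1+\tr\Phi(\mathbb T))/n)$. Positivity of a matrix trigonometric polynomial is a finite semidefinite constraint. The problem is therefore approximated by semidefinite programs of size polynomial in $n$, $|\mathcal S_\Theta|$ and the system dimensions. The remaining convexification is over beliefs on $\Theta$ alone.
\end{remark}

\subsection{Closed form for first-order plants}

\begin{theorem}[Rate--Distortion Function of the Impulse Response]\label{th:first}
Let $X_{t+1}=aX_t+bW_t+\varsigma\xi_{t+1}$ be scalar, where $\theta=(a,b,\varsigma)$ ranges over a compact set with $|a|<1$ and $\varsigma>0$. Let Assumption~\ref{as:lin} hold with $B_w=0$ and $c=(x-y)^2$. Let $\mathbf h_\theta=(L_\theta,N_\theta)$ be the impulse response from $(\xi,\nu)$ to $X$. Then, for every prior,
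\[
\lim_{T\to\infty}v_T=\inf_Z\Big\{\rho\,I(\Theta;Z)+\E\big\|\mathbf h_\Theta-\E[\mathbf h_\Theta\mid Z]\big\|^2\Big\},
\]
where $Z$ takes finitely many values. Given $Z$, an optimal Gaussian decoy passes the true noises $(\xi,\nu)$ through the filter $\E[\mathbf h_\Theta\mid Z]$ and adds no noise.
\end{theorem}

See Appendix~\ref{app:first} for proof.

\section{Example}

Let $X_{t+1}=\Theta X_t+\xi_{t+1}$, where $\Theta=\pm\alpha$ with equal probability and $0<\alpha<1$. Put $D_0=\alpha^2/(1-\alpha^4)$. The two impulse responses are at squared distance $4D_0$, so Theorem~\ref{th:first} and symmetry give
\[
\lim_{T\to\infty}v_T=\min_{0\le\epsilon\le1/2}\big\{\rho\,(\log2-\mathrm{Ent}(\epsilon,1-\epsilon))+4D_0\,\epsilon(1-\epsilon)\big\}.
\]
Perfect privacy, $\epsilon=1/2$, is optimal exactly when $\rho\ge2D_0$. It has mean squared error $D_0$ and is achieved by
\[
Y_t=\alpha^2Y_{t-2}+(X_t-\Theta X_{t-1}).
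\]
In this example the filter of \cite{nekouei} passes $\xi$ through a first-order pseudo-model. With a pseudo-parameter in $\{\pm\alpha\}$ that is independent of $\Theta$, its error is $2D_0$, twice the optimum. Any other first-order pseudo-model $L'$ has error $D_0+\|L'-(1-\alpha^2z^2)^{-1}\|^2>D_0$. Thus the optimal decoy can lie outside the model family that it protects.

\section{Conclusion}

Over long horizons, parameter-private data sharing separates into one lossy description of the parameter and a perfectly private control problem. Steering the adversary's belief is worth order $\log^3T$ in total in the worst case. Several limitations remain. The constant in \eqref{eq:main} is too large to be informative at short horizons, and the system in Theorem~\ref{th:tight} depends on $T$. We give no convergence rate for the unbounded quadratic cost. For nonlinear systems, finding the best decoy is still an infinite-dimensional control problem, although its objective no longer contains an information term.

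\appendix

\section{Proofs of Section~\ref{sec:rd}}

We repeatedly use the following consequence of $\log x\le x-1$. If $f,g\ge0$, $\int f=1$ and $\int g\le1$, then
\begin{equation}\label{eq:hell}
\int f\log\frac fg\;\ge\;2-2\int\sqrt{fg}\;\ge\;\|\sqrt f-\sqrt g\|_2^2 .
\end{equation}

\subsection{Proof for Lemma~\ref{le:dual}}\label{app:dual}

Let $\mathcal C$ be the closed convex hull in $L^2(p)$ of the functions $e^{-\Delta(\cdot,\sigma)/\rho}$. It is nonempty, since a constant release is a decoy. Its members take values in $[e^{-1/\rho},1]$, so it is weakly compact. The functional $f\mapsto\int\log f\,dp$ is concave and norm continuous on $\mathcal C$, hence weakly upper semicontinuous. Let $\psi$ maximize it. By \eqref{eq:gibbsvalue}, $v^*=-\rho\int\log\psi\,dp$. The derivative at $\psi$ along the segment towards $e^{-\Delta(\cdot,\sigma)/\rho}$ is nonpositive, which is the stated inequality. \qed

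\subsection{Proof for Lemma~\ref{le:replay}}\label{app:replay}

\emph{Construction.} The provider keeps a virtual clock $t\in J$, a virtual history $\tilde H$ with last input $\tilde W$, and a virtual state $\tilde X$. Initially $t$ is uniform on $J$. The history $\tilde H$ is obtained by extending $h_s$ to time $t$ with the kernels $q$ and $K$, and $\tilde X\sim b_t(\cdot\mid\theta,\tilde H)$. Each real time step has two stages, with all filter kernels evaluated at $(\theta,\tilde H)$.

\begin{enumerate}
\item Draw $Y'\sim\pi_t(\cdot\mid\theta,\tilde X,\tilde H)$. With probability $\frac{d(Q_t\wedge q_t)}{dQ_t}(Y')$, release $Y=Y'$. Otherwise a \emph{rejection} occurs: release $Y$ drawn from the normalized measure $q_t-Q_t\wedge q_t$, and redraw $\tilde X\sim b_t^+(\cdot\mid\theta,\tilde H,Y)$.
\item If $t$ is the last time in $J$, reset $t=s$ and $\tilde H=h_s$, and draw $\tilde X\sim b_s(\cdot\mid\theta,h_s)$. Otherwise observe the next real pair $(X',W')$. Draw $\tilde X'$ from $\Gamma_\theta^X$ conditioned on $X'$, and draw $\tilde W'$ from $\Gamma^W$ conditioned on $W'$, using fixed versions defined everywhere. Append $(Y,\tilde W')$ to $\tilde H$, replace $\tilde X$ by $\tilde X'$, and advance the clock.
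\end{enumerate}

\emph{Privacy.} Fix $\theta$ and an arbitrary environment. Let $\mathcal G_\tau$ be generated by $W_{1:\tau}$, $Y_{1:\tau-1}$, the environment's past randomness, and all clocks and virtual histories up to real time $\tau$. We claim that $\tilde X\sim b_t(\cdot\mid\theta,\tilde H)$ given $\mathcal G_\tau$. This holds initially.

Suppose it holds at time $\tau$. By \eqref{eq:filter1}, acceptance contributes $(Q_t\wedge q_t)(dy)\,b_t^+(dx\mid y)$ to the conditional law of $(Y,\tilde X)$, and rejection contributes $(q_t-Q_t\wedge q_t)(dy)\,b_t^+(dx\mid y)$. After stage 1 this law is therefore $q_t(dy)\,b_t^+(dx\mid y)$. A reset restores the claim directly. Without a reset, $\tilde X'$ has law $P_\theta(\cdot\mid\tilde X,\tilde W)$ given the entire past. Independently, $(W',\tilde W')$ is drawn from a kernel that depends only on $\mathcal G_\tau$ and $Y$. The claim then follows from \eqref{eq:filter2}.

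In particular, $Y_\tau\sim q_t(\cdot\mid\tilde H)$ given $\mathcal G_\tau$. None of the kernels that generate $(\mathcal G_\tau)$ depends on $\theta$, so the policy is a decoy.

\emph{Cost.} In the nominal environment, $\tilde W'\sim K(\cdot\mid\tilde W,Y)$. Hence $(t,\tilde H)$ has its initial law at every real time. At each step, rejection has probability $\bar m$, a reset has probability $1/n$, and $\E c(\theta,\tilde X,\tilde W,Y')=\bar k$, with $\tilde X$ taken before any redraw. Let $d_\tau$ be the expected value of $\delta$ between the real and virtual pairs before stage 1. Assumption~\ref{as:forget} gives
\[
d_1\le1,\qquad d_{\tau+1}\le\gamma(d_\tau+\bar m)+\frac1n,\qquad \E c_\tau\le\bar k+\bar m+d_\tau .
\]
Thus $d_\tau\le\gamma^{\tau-1}+\kappa(\gamma\bar m+1/n)$. The result follows because $1+\kappa\gamma=\kappa$. \qed

\subsection{Proof for Theorem~\ref{th:main}}\label{app:main}

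\emph{Step 1: achievability.} Choose $\mu$ within $\varepsilon/2$ of the infimum in \eqref{eq:gibbsvalue}, and draw $Z$ by \eqref{eq:gibbs}. Then $\rho I(\Theta;Z)+\E\Delta(\Theta,Z)\le v^*+\varepsilon/2$.

For each $\sigma$ in the support of $\mu$, apply Lemma~\ref{le:replay} to the policy $\sigma$ and the window $\{1,\dots,n\}$. Since $\sigma$ is a decoy, $\bar m=0$ for almost all $(\theta,h_1)$, and the mean of $\bar k(\theta)$ over $h_1$ is $\frac1n\sum_{t\le n}\E_\theta^\sigma c_t$. Let $p_\sigma$ be the posterior given $Z=\sigma$. By the reverse Fatou lemma, for large $n$ there is an $h_1$ such that
\[
\int\Big(\bar k+\kappa\bar m+\frac\kappa n\Big)dp_\sigma\le\int\Delta(\cdot,\sigma)\,dp_\sigma+\frac\varepsilon2 .
\]
When $Z=\sigma$, follow the resulting replay decoy. This proves (i).

In any environment, the public stream is independent of $\Theta$ given $Z$. Also $\Pr(Z=\sigma\mid\theta)\le e^{2/\rho}\Pr(Z=\sigma\mid\theta')$, because $\Delta\in[0,1]$. This proves (ii). Summing (i) over $t\le T$ and letting $\varepsilon\to0$ gives the upper bound in \eqref{eq:main}.

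\medskip
\emph{Step 2: one window.} Fix a horizon-$T$ policy with finite leakage, and put $I_t=I(\Theta;H_t)$. The input $W_{t+1}$ is independent of $\Theta$ given $(H_t,Y_t)$. Hence $I_{t+1}-I_t=I(\Theta;Y_t\mid H_t)$, and $I_{T+1}$ is the leakage in \eqref{eq:value}.

Let $\E_0$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under the \emph{product} measure $p\otimes\Q$. Let $\mathcal F_t$ be generated by $(\theta,h_t)$, and let $\beta_t$ be the density of the true law of $(\Theta,H_t)$ with respect to the product measure. Then $(\beta_t)$ is an $(\mathcal F_t)$-martingale under $\E_0$, and $I_t=\E_0[\beta_t\log\beta_t]$.

For a window $J$ with start $s$ and length $n$, define
\begin{gather*}
G_J=\E_0\Big[\frac1n\sum_{t\in J}\frac{k_t+\kappa m_t}{\rho}\,\Big|\,\mathcal F_s\Big]\in[0,B],\qquad f_J=\frac{e^{-G_J-B/n}}{\psi},\\
\alpha_J=I_s+\E_0[\beta_sG_J]-\frac{v^*}\rho .
\end{gather*}
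For each $h_s$, Lemma~\ref{le:replay} gives a decoy with $\Delta(\cdot,\sigma)/\rho\le G_J(\cdot,h_s)+B/n$. Lemma~\ref{le:dual} then gives $\int f_J(\cdot,h_s)\,dp\le1$, so $\E_0f_J\le1$. By \eqref{eq:hell},
\begin{equation}\label{eq:window}
\alpha_J+\frac Bn=\E_0\Big[\beta_s\log\frac{\beta_s}{f_J}\Big]\ge\big\|\sqrt{\beta_s}-\sqrt{f_J}\big\|^2\ge0 .
\end{equation}

\emph{Step 3: merging two windows.} Let $J=J'\cup J''$, where the halves have length $n$ and start at $s$ and $r=s+n$. Put $\iota=I_r-I_s$. We show that
\begin{equation}\label{eq:merge}
2\alpha_J-\alpha_{J'}-\alpha_{J''}\le7B\iota+6B\sqrt{\iota\,(\alpha_{J''}+B/n)} .
\end{equation}
Since $2G_J=G_{J'}+\E_0[G_{J''}\mid\mathcal F_s]$, the left side equals $-\iota-\E_0[(\beta_r-\beta_s)G_{J''}]$.

Let $\tilde G$ be $-\log(\psi\beta_s)-B/n$ clipped to $[0,B]$, and let $\phi=\tilde G-G_{J''}$. The function $\tilde G$ is bounded and $\mathcal F_s$-measurable. By the martingale property, the left side of \eqref{eq:merge} is therefore at most $\E_0[(\beta_r-\beta_s)\phi]$. Clipping can only bring a number closer to $G_{J''}$, so
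\[
|\phi|\le\min\{B,|\log(f_{J''}/\beta_s)|\}.
\]
For $B\ge1$ and $x>0$ we have $\min\{B,|\log x^2|\}\le3B|1-x|$, as is seen by treating $x<2/3$, $2/3\le x\le1$ and $x>1$ separately. Consequently,
\[
\sqrt{\beta_s}\,|\phi|\le3B\,\big|\sqrt{\beta_s}-\sqrt{f_{J''}}\big| .
\]
Put $D=\sqrt{\beta_r}-\sqrt{\beta_s}$. Then $\beta_r-\beta_s=D^2+2D\sqrt{\beta_s}$, and $\|D\|^2\le\iota$ by \eqref{eq:hell}. The Cauchy--Schwarz and triangle inequalities give
\[
\E_0[(\beta_r-\beta_s)\phi]\le B\iota+6B\sqrt\iota\,\Big(\sqrt\iota+\big\|\sqrt{\beta_r}-\sqrt{f_{J''}}\big\|\Big).
\]
Applying \eqref{eq:window} to $J''$ proves \eqref{eq:merge}.

\medskip
\emph{Step 4: one epoch.} An \emph{epoch} is an interval $E\subseteq\{1,\dots,T\}$ whose length $N$ is a power of two and whose first element is at least $N$. Put
\[
i=\sum_{t\in E}(I_{t+1}-I_t),\qquad x=Ni,\qquad \ell=\log_2(2T).
\]
For a power of two $n\le N$, partition $E$ into windows of length $n$, and let $S_n=n\sum_J\alpha_J$. By \eqref{eq:window}, $S_n\ge-BN/n$. Sum \eqref{eq:merge} over pairs of windows. Cauchy--Schwarz and the nonnegativity in \eqref{eq:window} give
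\[
S_{2n}-S_n\le7Bni+6B\sqrt{i\,(nS_n+BN)} .
\]
In particular, if $S_n\le0$ then $S_n\ge S_{2n}-7Bni-6B^{3/2}\sqrt x$.

Let $n_0$ be the largest power of two not exceeding $\max\{1,N/(14B)\}$. Then $N/n_0\le28B$ and $n_0-1\le N/(14B)$. Apply the last inequality for $n=1,2,4,\dots$, stopping when $S_n>0$ or $n=n_0$. In either case the final $S_n$ is at least $-28B^2$, and the lengths used sum to at most $n_0-1$. Therefore
\[
S_1\ge-28B^2-\frac x2-6B^{3/2}\sqrt x\,\log_2N .
\]
On the other hand, with expectations under the true law,
\[
S_1=\sum_{t\in E}\Big(I_t+\frac{\E c_t+\kappa\,\E m_t(\Theta,H_t)-v^*}{\rho}\Big).
\]
Pinsker's inequality gives $\E m_t\le\sqrt{I_{t+1}-I_t}$, so the mismatch terms sum to at most $B\sqrt x$. Moreover, $\sum_{t\in E}t(I_{t+1}-I_t)\ge x$, since $t\ge N$ on $E$. Together these yield
\begin{equation}\label{eq:epoch}
\sum_{t\in E}\Big(I_t+t(I_{t+1}-I_t)+\frac{\E c_t-v^*}\rho\Big)\ge\frac x2-6B^{3/2}\ell\sqrt x-28B^2\ge-46B^3\ell^2 .
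\end{equation}

\emph{Step 5: summation.} Partition $\{1,\dots,T\}$ into at most $2\ell$ epochs. To do so, take the intervals $[2^j,2^{j+1})$ for $j<\lfloor\log_2T\rfloor$, and split the remainder according to the binary expansion of its length. Sum \eqref{eq:epoch} over the epochs. The information terms equal $tI_{t+1}-(t-1)I_t$, so they telescope to $TI_{T+1}$. Multiplying by $\rho$ gives the lower bound in \eqref{eq:main}. \qed

\subsection{Proof for Theorem~\ref{th:tight}}\label{app:tight}

\emph{The system.} Let $\Theta$ be uniform on $\{\pm1\}^d$, where $d$ will be large in terms of $T$. There is no plant state. A \emph{guess} with index $i$ is one of the two functions $\theta\mapsto\pm\theta_i$. A \emph{list} $\chi=(\chi_1,\dots,\chi_T)$ consists of zeros and of guesses with distinct indices. A \emph{forecast} is a function $\varphi:\{\pm1\}^d\to[1/2,3/2]$ with $\int\varphi\,dp=1$.

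A release is a pair $Y_t=(\varphi_t,\chi^t)$. The environment returns $W_{t+1}=(Y_t,\omega_{t+1})$, where $\omega_{t+1}$ is uniform among the indices absent from $\chi^t$. The input $W_1$ is generated in this way from $Y_0=(1,0)$. Call time $t$ \emph{regular} if
\[
\varphi_t=\varphi_{t-1},\qquad\chi^t_1\in\{0,\pm\theta_{\omega_t}\},\qquad\chi^t_k=\chi^{t-1}_{k-1}\quad(k\ge2).
\]
Regularity is determined by $(W_t,Y_t)$. With $F_t=\sin(\sum_k\chi^t_k/k)$, let
\[
c_t=\mathbf 1\{t\text{ is irregular}\}-\log\varphi_t(\Theta)-\frac18\Big(F_t(\Theta)-\int F_t\varphi_t\,dp\Big),\qquad\rho=1 .
\]
We have $|c|\le2$. Replacing $(c,\rho)$ by $((c+2)/4,1/4)$ divides $v_T-v^*$ by four. The rescaled system satisfies Assumption~\ref{as:forget} with the discrete metric and $\gamma=0$, because $K$ does not depend on $w$. We work with the unscaled cost.

\medskip
\emph{Lower bound on $v^*$.} We show that $v^*\ge-1/T$ for large $d$. Selection rules of the form \eqref{eq:gibbs} approach $v^*$, and their posterior densities $\beta$ are bounded by $e^8$. It therefore suffices to prove
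\begin{equation}\label{eq:goal}
\int\beta\log\beta\,dp+\int\beta\,\Delta(\cdot,\sigma)\,dp\ge-\frac1T
\end{equation}
for every such $\beta$ and every decoy $\sigma$. The law of the public stream under $\sigma$ does not depend on $\theta$. Hence
\begin{equation}\label{eq:stage}
\int\beta\,(\log\beta+\E^\sigma_\theta c_t)\,dp=\E\Big[\mathbf 1\{t\text{ is irregular}\}+\int\beta\log\frac\beta{\varphi_t}\,dp-\frac18\int(\beta-\varphi_t)F_t\,dp\Big].
\end{equation}

Divide any finite initial time interval into segments that begin at time $1$ and at the irregular times. Consider a segment with start $s$, length $n$ and constant forecast $\varphi$. At time $t=s+j$, expand
\[
F_t=\operatorname{Im}\prod_k\big(\cos(\chi^t_k/k)+\mathrm i\,\chi^t_k\sin(1/k)\big)
\]
into monomials in $\theta$. The cosine factors do not depend on $\theta$. The monomials that involve only entries $k>j$ sum to
\[
F^\circ_t=\lambda\sin\Big(\sum_{k>j}\chi^t_k/k\Big)\quad\text{for some }\lambda\in[0,1].
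\]
Thus $|F_t^\circ|\le1$ and $\|F_t^\circ\|_2^2\le\sum_{k>j}k^{-2}\le2/(j+1)$.

Put $D=\sqrt\beta-\sqrt\varphi$ and $h=\|D\|_2$. Since $\beta-\varphi=D^2+2D\sqrt\varphi$,
\[
\frac18\sum_{j=0}^{n-1}\int(\beta-\varphi)F^\circ_{s+j}\,dp\le\frac18\sum_{j=0}^{n-1}\Big(h^2+\frac{2\sqrt3\,h}{\sqrt{j+1}}\Big)\le\frac{nh^2+7h\sqrt n}{8}\le nh^2+1 .
\]
Replace $F_t$ by $F_t^\circ$ in the bracket in \eqref{eq:stage}. By \eqref{eq:hell}, its sum is then nonnegative on every segment except possibly the first, where it is at least $-1$.

Each monomial of $F_t-F_t^\circ$ has a coefficient of modulus at most one. Its newest guess was appended at a regular time $t'\in(t-T,t]$ of the same segment. Thus $\varphi_t=\varphi_{t'-1}$, and the monomial is $\theta_{\omega_{t'}}\prod_{i\in A}\theta_i$ for a set $A$ of indices of $\chi^{t'-1}$. Given $Y_{t'-1}$ and any such $A$, the index $\omega_{t'}$ is uniform on at least $d-T$ values outside $A$. Parseval's identity and Cauchy--Schwarz give
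\[
\E\Big[\,\Big|\int(\beta-\varphi_{t'-1})\,\theta_{\omega_{t'}}\prod_{i\in A}\theta_i\,dp\Big|\;\Big|\;Y_{t'-1}\Big]\le\frac{e^8}{\sqrt{d-T}} .
\]
Sum over all $A$ and all $t'\in(t-T,t]$ with $t'\ge1$, whether or not they lie in the segment. This gives
\[
\E\Big|\int(\beta-\varphi_t)(F_t-F_t^\circ)\,dp\Big|\le\frac{T2^Te^8}{\sqrt{d-T}},
\]
which is at most $1/T$ for large $d$. Averaging \eqref{eq:stage} over time proves \eqref{eq:goal}.

\medskip
\emph{Upper bound on $v_T$.} Use the consecutive epochs $[N,2N)$, where $N$ ranges over the powers of two in $[T^{3/4},T/2]$. Put $b_N=\eta\log N/N$, with an absolute constant $\eta>0$ fixed below. Consider the following policy.
\begin{itemize}
\item At each time in an epoch except the first, append a guess regularly. Choose its sign so that its value at $\Theta$ is $+1$ with probability $(1+b_N)/2$, independently of everything else.
\item At the first time of each epoch, and immediately after the last epoch, clear the list and set $\varphi=1+\frac12\sin(2L)$. Here $L$ is the sum of all earlier guesses, each multiplied by its bias $b_N$. This is a forecast because $L$ is odd, and it is a function of the public history.
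\item At all other times, append a zero regularly.
\end{itemize}
There are $O(\log T)$ irregular times.

Put $V_N=(N-1)b_N^2$ and $V=\sum_NV_N=O(T^{-3/4}\log^2T)$. A guess leaks at most $b_N^2/2+O(b_N^4)$ nats, so the total leakage is at most $V/2+O(V^2)$.

Let $V'$ be the sum of $V_N$ over the completed epochs. The variable $L(\Theta)$ is a weighted sum of independent signs, with mean $V'$, second moment at most $V'+V^2$, and third absolute moment $O(V^{3/2})$. For an absolute constant $C$, we have $\log(1+\frac12\sin2y)\ge y-y^2/2-C|y|^3$ on $\mathbb R$. Hence
\[
\E\log\varphi_t(\Theta)\ge V'/2-O(V^{3/2}).
\]
Epoch $N$ contributes to $V'$ from time $2N$ onwards, and $TV^{3/2}=o(1)$. Therefore
\[
T\,I(\Theta;Y_{1:T},W_{1:T})-\sum_{t\le T}\E\log\varphi_t(\Theta)\le\sum_NN^2b_N^2+o(1).
\]

When the list holds $j$ guesses of epoch $N$,
\[
\E F_t(\Theta)=\operatorname{Im}\prod_{k\le j}\big(\cos(1/k)+\mathrm i\,b_N\sin(1/k)\big).
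\]
The product has modulus at least $\prod_{k\ge1}\cos(1/k)>0$. Its argument is $\sum_{k\le j}\arctan(b_N\tan(1/k))$, which lies in $[\frac12b_N\log j,1]$ for large $T$. Thus the sum of $\frac18\E F_t(\Theta)$ over the epoch is at least $C_1Nb_N\log N$, with an absolute constant $C_1>0$ that does not depend on $\eta$. Outside the epochs, $F_t=0$.

If no index is drawn twice, then $F_t$ and $\varphi_t$ depend on disjoint coordinates, and $\int F_t\varphi_t\,dp=0$ because $F_t$ is odd. A repetition has probability at most $T^2/(d-T)$, so these terms contribute at most one in total for large $d$. Taking $\eta=C_1/2$, we obtain
\[
Tv_T\le\sum_N\big(N^2b_N^2-C_1Nb_N\log N\big)+O(\log T)=-\frac{C_1^2}4\sum_N\log^2N+O(\log T).
\]
There are $\frac14\log_2T-O(1)$ epochs, each with $\log N\ge\frac34\log T$. Together with $Tv^*\ge-1$, this proves the theorem. \qed

\section{Proofs of Section 4}

\subsection{Proof for Theorem~\ref{th:lq}}\label{app:lq}

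\emph{Achievability.} For fixed $S$, the feasible filters $U$ are bounded in $\mathcal H^2$. The functions $\theta\mapsto\langle M_\theta U,L_\theta\rangle$ are therefore equicontinuous. It follows that $\Delta_G(\cdot;R,S)$ is continuous, and that finitely many filters $U$ attain it within $\varepsilon$ for all $\theta$.

Draw $Z$ and run \eqref{eq:gdecoy} with these filters. The leakage is at most $I(\Theta;Z)$. By stability, the cost converges to its stationary value
\begin{equation}\label{eq:stat}
\|M_\theta R+N_\theta\|^2+\|M_\theta U+L_\theta\|^2+\int\tr\big(M_\theta\,d(S-UU^*)\,M_\theta^*\big),
\end{equation}
whose infimum over $U$ is \eqref{eq:DG}. Hence $\limsup v_T$ is at most the right side of \eqref{eq:lq}.

\medskip
\emph{A stationary limit.} Take policies within $1/T$ of optimal, along horizons that realize $\liminf v_T$. Their objectives are bounded, since $Y=0$ has bounded cost. By Assumption~\ref{as:lin}, $\frac1T\sum_t\E\|Y_t\|^2$ is bounded.

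Extend $(\xi,\nu,Y)$ by zero outside $\{1,\dots,T\}$, and move the time origin to an independent uniform point of that interval. Every coordinate has uniformly bounded second moment. Thus the joint laws with $\Theta$ are tight in the product topology. Pass to a weak limit. It is stationary and has finite second moments. In it, $(\xi_t,\nu_t)$ is standard Gaussian and independent of $\Theta$ and of all signals before time $t$. Indeed, before the limit this holds up to a total variation error $O(|t|/T)$.

The shifted pair $(\nu,Y)$ is a function of the public history and the independent shift. Mutual information is weakly lower semicontinuous. Truncating the filters in $e_0$ gives a continuous function of $\Theta$ and finitely many coordinates, with an $L^2$ error that tends to zero uniformly in $T$. Fatou's lemma therefore applies to the cost, and the limit satisfies
\begin{equation}\label{eq:lsc}
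\rho\,I(\Theta;\nu,Y)+\E\|e_0\|^2\le\liminf_{T\to\infty}v_T .
\end{equation}

\emph{Reading the decoy from the public stream.} Let $\mathcal I$ be the invariant $\sigma$-field of the limit process, with $\Theta$ included as a constant coordinate. For every $t$, it is contained, up to null sets, in the $\sigma$-field generated by $\Theta$ and the signals before $t$. So in almost every ergodic component, $\Theta$ is constant, the noises are white, and each noise value is independent of the earlier signals.

Within a component, project $Y$ orthogonally onto the closed span of the noises. This gives
\[
Y=R\nu+U\xi+\zeta,\qquad R_k=\E[Y_0\nu_{-k}^\top\mid\mathcal I],\qquad U_k=\E[Y_0\xi_{-k}^\top\mid\mathcal I],
\]
with $\zeta$ orthogonal to all noise values. The coefficients vanish for $k<0$, so $R,U\in\mathcal H^2$. Let $S$ be the spectral measure of the uncentered correlation sequence of $Y-R\nu$. Then $S-UU^*\succeq0$ is the corresponding measure for $\zeta$. The conditional cost $\E[\|e_0\|^2\mid\mathcal I]$ equals \eqref{eq:stat}, and so it is at least $\Delta_G(\Theta;R,S)$.

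The pair $(R,S)$ is determined by the conditional correlations of $(\nu,Y)$. By the ergodic theorem these are time averages, so $(R,S)$ is a function of $(\nu,Y)$ alone. By \eqref{eq:lsc} and data processing,
\[
\rho\,I(\Theta;R,S)+\E\,\Delta_G(\Theta;R,S)\le\liminf_{T\to\infty}v_T .
\]

\emph{Quantization.} Weak compactness of bounded sets in $\mathcal H^2$ makes the infimum in \eqref{eq:DG} lower semicontinuous in $S$, and hence measurable. Thus $\Delta_G(\cdot;R,S)$ is a random element of the separable space $C(\mathcal S_\Theta)$. Its norm is integrable, being at most a constant times $1+\E[\|Y_0\|^2\mid\mathcal I]$.

Choose a sequence of Gaussian decoys whose cost functions are dense among all such cost functions. Among the first $n$, let $Z_n$ be the one whose cost function is nearest to $\Delta_G(\cdot;R,S)$. Then $I(\Theta;Z_n)\le I(\Theta;R,S)$. By dominated convergence, $\E\Delta_G(\Theta;Z_n)\to\E\Delta_G(\Theta;R,S)$. This proves \eqref{eq:lq}. \qed

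\subsection{Proof for Theorem~\ref{th:first}}\label{app:first}

Here $M_\theta=-1$ and $L_\theta(z)=\varsigma/(1-az)$, so
\[
\Delta_G(\theta;R,S)=\|N_\theta-R\|^2+\|L_\theta\|^2+S(\mathbb T)-2\sup_{U\in\mathcal H^2,\ |U|^2\le S}\langle U,L_\theta\rangle .
\]
Fix a probability measure $\beta$ on $\mathcal S_\Theta$, and put $(\hat L,\hat N)=\int\mathbf h_\theta\,d\beta$. By Theorem~\ref{th:lq} and conditioning on $Z$, it suffices to show that
\begin{equation}\label{eq:var}
\min_{R,S}\int\Delta_G(\theta;R,S)\,d\beta=\int\big\|\mathbf h_\theta-(\hat L,\hat N)\big\|^2d\beta .
\end{equation}
The choice $R=\hat N$, $S=|\hat L|^2$, $U=\hat L$ has the cost on the right. It remains to prove the lower bound.

The function $\hat L$ is analytic near the closed unit disc and has positive real part there. Hence $1/\hat L$ is also analytic there, and $\hat L(a)>0$. On $\mathbb T$, define the continuous positive function
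\[
\Lambda_\theta(z)=\frac{\varsigma\hat L(a)}{|\hat L(z)|^2}\cdot\frac{1-a^2}{|1-az|^2}.
\]
The second factor is the Poisson kernel $\sum_ka^{|k|}z^k$. For $k\ge0$, the $k$th Fourier coefficient of $\hat L^*L_\theta$ is $\sum_j\hat L_j\varsigma a^{j+k}=\varsigma\hat L(a)a^k$. Therefore
\[
\Lambda_\theta|\hat L|^2-\hat L^*L_\theta
\]
contains only negative frequencies. This has two consequences.

First, its $\beta$-average $(\int\Lambda_\theta\,d\beta-1)|\hat L|^2$ is real and contains only negative frequencies, so it vanishes. Thus $\int\Lambda_\theta\,d\beta=1$ on $\mathbb T$.

Second, division by $\hat L^*$ shows that $\Lambda_\theta\hat L-L_\theta$ contains only negative frequencies, so it is orthogonal to $\mathcal H^2$. For every feasible $U$,
\[
2\langle U,L_\theta\rangle=2\langle U,\Lambda_\theta\hat L\rangle\le\int_{\mathbb T}\Lambda_\theta\big(|U|^2+|\hat L|^2\big)\le\int_{\mathbb T}\Lambda_\theta\,dS+\int_{\mathbb T}\Lambda_\theta|\hat L|^2 .
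\]
The $\beta$-average of the right side is $S(\mathbb T)+\|\hat L\|^2$. Hence
\[
\int\Delta_G(\theta;R,S)\,d\beta\ge\int\|N_\theta-R\|^2d\beta+\int\|L_\theta\|^2d\beta-\|\hat L\|^2 ,
\]
which is at least the right side of \eqref{eq:var}. \qed

\end{document}
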